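# The detection boundary for arbitrary genetic architectures with Gaussian genotypes, and the value of joint analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher Criticism uses only marginal association statistics. It is optimal for rare and weak effects when linkage disequilibrium (LD) is weak and heritability vanishes, which has suggested that joint analysis adds little for additive traits. We determine what it adds. We assume Gaussian genotypes and a trait that depends on one linear genetic score through a regular link with nonzero marginal signal. The null hypothesis preserves the distribution of the trait. The LD matrix and the prior on the direction of the effects are known but completely arbitrary. We show that, up to a factor $1\pm\epsilon$ in sample size, detectability is decided by how far the log-likelihood ratio of a Gaussian mean problem rises above an explicit convex barrier. Joint analysis can beat marginal statistics only when polygenic prediction is already possible. For an additive trait of heritability $h^2$, bounded away from one, it saves at most a factor $-\log(1-h^2)/h^2$ in sample size, and this factor is sharp. We evaluate the boundary for rare and weak effects in blocks of strong LD.

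*Key words:* detection boundary, Higher Criticism, heritability, linkage disequilibrium, summary statistics, polygenic prediction.

## 1. Introduction

A set of SNPs can be tested for association in two ways. A marginal analysis computes one score per SNP and combines the scores, as Higher Criticism (HC) does. A joint analysis works with the individual genotypes. Results of genome-wide studies are usually shared in the first form, so it matters how much power this reduction loses.

Wu et al. (2014) considered $n$ individuals, $L$ SNPs and the additive model
$$\mathbf Y=\beta_0+\beta_1\mathbf X_1+\cdots+\beta_L\mathbf X_L+\boldsymbol\varepsilon, \tag{1}$$
with Gaussian errors of unknown variance. Suppose that $K=L^{1-\alpha}$ SNPs are causal and have scores of mean $\pm\sqrt{2r\log L}$. They showed that under weak LD the detection boundary is the curve of Ingster (1997) and Donoho and Jin (2004),
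$$r^*(\alpha)=\begin{cases}\alpha-1/2,&1/2<\alpha<3/4,\\(1-\sqrt{1-\alpha})^2,&3/4\le\alpha<1,\end{cases}$$
and that HC attains it. They suggested that joint analysis is therefore likely to pay off for interactions, and not for additive effects. Their conditions, however, describe one genetic architecture and force the heritability to tend to zero.

We study the question for every architecture and every LD matrix, with heritability that need not vanish. In return we take the genotypes to be Gaussian, where theirs are binomial, and we impose the regularity conditions (A1)–(A3) below on the trait. There are two main parts.

The first is a detection boundary for all tests (Theorem 1). The architecture and the LD enter it only through a Gaussian mean problem. The trait model enters only through a convex function of one variable.

The second is a comparison with marginal tests. They match every joint test once their sample is enlarged by a factor $\Gamma$ that depends only on the trait model (Theorem 3). For (1), $\Gamma=-\log(1-h^2)/h^2$. If polygenic prediction is impossible, no enlargement is needed to first order (Theorem 4). So in our setting the suggestion of Wu et al. holds for every architecture as $h^2\to0$. It fails for some architectures at every fixed $h^2>0$ (Theorem 5).

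Earlier sharp boundaries concern particular alternatives; see Hall and Jin (2010) and Arias-Castro, Candès and Plan (2011). For independent Gaussian covariates and unknown variance, Ingster, Tsybakov and Verzelen (2010) treated $K\log L\ll n$ and $K\log L\gg n$. Reeves, Xu and Zadik (2019) found the threshold for binary sparse vectors at large signal-to-noise ratio. Luneau, Barbier and Macris (2020) found estimation thresholds for sparse generalized linear models. Zhang et al. (2023) compared the signal-to-noise ratios of specific marginal and joint statistics.

Our Theorem 2 is a version of the replica formula, which was proved for product priors by Reeves and Pfister (2019) and Barbier et al. (2019), and for layered priors by Gabrié et al. (2018) and Chen and Xia (2023). Our version holds in probability and for every prior. Such formulas have error $o(n)$, whereas detection depends on terms of order one. Lemma 2 bridges this gap.

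Section 2 gives the model and the boundary. Sections 3 and 4 treat marginal tests and prediction, and Section 5 treats rare and weak effects. Section 6 is a discussion. All proofs are in the supplement that follows it.

## 2. Genetic model and detection boundary

All quantities may depend on $L$, and limits are taken as $L\to\infty$.

Let $\Sigma$ be any LD matrix, and choose $x_1,\dots,x_L\in\mathbb R^d$ with $\langle x_i,x_j\rangle=\Sigma_{ij}$. Individual $k$ has genotypes $X_{kj}=\langle x_j,G_k\rangle$, where $G_k\sim N(0,I_d)$ in the population. The part of $G_k$ orthogonal to all the $x_j$ can be simulated, so we regard $G_k$ as observed. The standardized genetic value is
$$g_k=\langle v,G_k\rangle,\qquad v=\sum_j\beta_jx_j\Big/\Big|\sum_j\beta_jx_j\Big|.$$
An *architecture* is any probability law $\pi$ for the unit vector $v$.

A *trait model* consists of a law $Q$ and a function $\Lambda\ge0$ such that $\Lambda(g,y)\varphi(g)$ is a probability density in $g$ for each $y$. Here $\varphi$ is the standard normal density. Under the null law $P_0$, the pairs $(G_k,Y_k)$ are i.i.d. from $N(0,I_d)\otimes Q$. Under the alternative $P$, we draw $v\sim\pi$ and then draw the data from $P_v$, where
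$$\frac{dP_v}{dP_0}=\prod_{k=1}^n\Lambda(\langle v,G_k\rangle,Y_k).$$
Thus $Y_k\sim Q$ under both hypotheses, and $\Lambda(\cdot,y)\varphi$ is the density of $g_k$ given $Y_k=y$. Let $\mathcal L_n=\int(dP_u/dP_0)\,d\pi(u)$ be the likelihood ratio. Tests may be randomized and may use $\Sigma$, $\pi$ and the trait model.

Expand $\Lambda(g,y)=\sum_{j\ge0}\psi_j(y)H_j(g)$ in orthonormal Hermite polynomials, and put $c_j=\int\psi_j^2\,dQ$. Then $\psi_0=1$, and $\psi:=\psi_1$ is the conditional mean of $g$ given $Y$. Write $\eta^2=c_1$. For $\xi\sim N(0,1)$ and $0\le q\le1$ define
$$\Lambda_\rho(g,y)=E\,\Lambda\big(\rho g+\sqrt{1-\rho^2}\,\xi,\,y\big),\qquad J(q)=E_0\big[\Lambda_{\sqrt q}\log\Lambda_{\sqrt q}\big].$$
Under random sampling, $J(q)$ is the mutual information between the trait and a linear score whose squared correlation with $g$ is $q$. It is convex (Lemma 1). Put $F=2J'(1)$.

We assume throughout that $\lambda:=n\eta^2\to\infty$ and that, for a constant $C_0$:

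- **(A1)** $0<\eta\le C_0$, $\ \int\psi^4dQ\le C_0\eta^4$ and $\sum_{j\ge2}jc_j\le C_0\eta^4$.
- **(A2)** $F\le C_0\eta^2$.
- **(A3)** $\Lambda(g,y)\varphi(g)\le C_0$.

These conditions hold when $Y$ is a fixed, possibly randomized, function of a liability $hg+\sqrt{1-h^2}\,\xi$ with $0<h\le h_0<1$, provided the conditional mean of the liability given $Y$ is not identically zero. In that case $\eta\asymp h$, $c_j\le h^{2j}$ and $\int\psi^4dQ\le3h^4$. The function $J$ extends convexly to $[0,1/h_0]$, where it is $O(h^2)$, and $g$ given $Y$ is a mixture of normals of variance $1-h^2$. This covers threshold traits, including case–control samples with a fixed case fraction. It also covers model (1), for which
$$\eta^2=h^2,\qquad J(q)=-\tfrac12\log(1-h^2q).$$

**Definition.** A test has *full power* if the sum of its two error probabilities tends to 0. It is *powerless* if this sum tends to 1. A problem is powerless if all tests are, and *contiguous* if events of vanishing null probability also have vanishing probability under the alternative.

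Under the alternative, the likelihood ratio tends to $1$, is tight, or tends to $\infty$ in probability exactly when the problem is powerless, is contiguous, or admits full power, respectively.

Let $\mathcal G(s)$ be the problem of testing $N$ against $\sqrt s\,v+N$, where $N\sim N(0,I_d)$ and $v\sim\pi$. We realize these problems together through $\Xi_s=sv+W_s$, where $W$ is an independent Brownian motion in $\mathbb R^d$. The likelihood ratio of $\mathcal G(s)$ is
$$\ell_s=\int\exp\{\langle u,\Xi_s\rangle-s/2\}\,d\pi(u).$$
Define the *barrier* and the *excess* over it by
$$B_n(s)=\max_{0\le q\le1}\{sq/2-nJ(q)\},\qquad D(n)=\sup_{0\le s\le nF}\{\log\ell_s-B_n(s)\}.$$
The barrier is zero for $s\le n\eta^2$, and $D(n)\ge0$. In model (1),
$$B_n(xnh^2)=\tfrac n2(x-1-\log x),\qquad 1\le x\le(1-h^2)^{-1}.$$

From now on $\epsilon\in(0,1)$ is fixed and $n_\pm=\lceil(1\pm\epsilon)n\rceil$. Convergence of random variables is in probability under $P$.

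**Theorem 1.** *Assume (A1)–(A3). For every sequence of LD matrices and architectures, the following hold for tests based on $n$ individuals.*

*(i) If $D(n_+)\to0$, all tests are powerless. If all tests are powerless, then $D(n_-)\to0$.*

*(ii) If $D(n_-)\to\infty$, some test has full power. If some test has full power, then $D(n_+)\to\infty$.*

The excess also measures the evidence that the study provides.

**Theorem 2.** *Under (A1)–(A3), $\ \log\mathcal L_n=D(n)+o_P(\lambda)$.*

The two sides share the same $v$ but are conditionally independent given $v$.

**Remark.** In model (1) with unknown intercept and variance, $P_0$ belongs to the null hypothesis, so our impossibility results apply. Full power carries over as well. Remove the intercept by a rotation, which costs one individual, and rescale $\mathbf Y$ to an independent $\chi$-distributed length. Under the null this gives $P_0$ exactly. Under the alternative, in standardized units, the genotypes depend on $|\mathbf Y|$ only through one $N(h|\mathbf Y|,1-h^2)$ coordinate. The length changes by $O_P(1)$, so the new law is contiguous to $P$.

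## 3. Marginal procedures for gene detection

Let $w$ be the unit vector proportional to $(\psi(Y_k))_{k\le n}$, or any fixed unit vector if these values all vanish. Put $Z=\sum_kw_kG_k$. The marginal score of SNP $j$ is $\sum_kw_kX_{kj}=\langle x_j,Z\rangle$. In model (1) it equals $\mathbf X_j'\mathbf Y/|\mathbf Y|$ for the centered trait. A *marginal test* is any test that uses the data only through $Z$. Such tests have the same boundary as $\mathcal G(\lambda)$.

**Proposition 1.** *Assume (A1)–(A3), and let $s\to\infty$.*

*(i) Let $s\le(1-\epsilon)\lambda$. If $\mathcal G(s)$ admits full power, some marginal test has full power. If all marginal tests are powerless, so is $\mathcal G(s)$.*

*(ii) Let $s\ge(1+\epsilon)\lambda$. If $\mathcal G(s)$ is powerless, so are all marginal tests.*

Put $\Gamma=2J(1)/\eta^2$. Lemma 1 gives $1\le\Gamma\le1+C\eta$.

**Theorem 3.** *Assume (A1)–(A3), and let $n'\ge(1+\epsilon)\Gamma n$. If some test on $n$ individuals has full power, then some marginal test on $n'$ individuals has full power. If all marginal tests on $n'$ individuals are powerless, then all tests on $n$ individuals are powerless.*

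In particular, marginal tests attain the detection boundary whenever $\eta\to0$, with no condition on sparsity or LD. At $h^2=1/2$ in model (1), about 39% more individuals compensate for the loss of the individual genotypes.

## 4. Connections to polygenic prediction

For a unit vector $\hat v$ computed from the data, $\langle\hat v,v\rangle$ is the correlation between the fitted score and the genetic value of a new individual. We say that *prediction is impossible* if $\langle\hat v,v\rangle\to0$ for every, possibly randomized, estimator.

**Theorem 4.** *Assume (A1)–(A3).*

*(i) If prediction is impossible with $n$ individuals, both conclusions of Theorem 3 hold with $n'=n_+$.*

*(ii) Otherwise there are $c>0$, a subsequence, and a test on $n_+$ individuals with level at most $e^{-c\lambda}$ and power at least $c$.*

The test in (ii) fits a score on $n$ individuals and checks it on the rest. So, to first order in sample size, anything that can be detected with nontrivial power can be detected either from marginal statistics or by validating a polygenic score.

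## 5. Rare and weak effects under strong LD

Fix $\alpha\in(1/2,1)$, $\theta\in(2-2\alpha,1]$ and $\varrho\in(0,1)$. The SNPs form $L^\theta$ independent blocks of equal size, with correlation $\varrho$ within each block. There are $K=L^{1-\alpha}$ causal SNPs, placed uniformly at random in distinct blocks. Their effects have equal size and independent uniform signs. We ignore rounding.

Let $(\theta_1,\varrho_1)=(\theta,\varrho)$, $(\theta_2,\varrho_2)=(1,1)$ and $\alpha_i=1-(1-\alpha)/\theta_i$. Index 1 refers to blocks and index 2 to SNPs. Define
$$n_{\rm marg}=K\log L\,\min_{i=1,2}\frac{2\theta_i\,r^*(\alpha_i)}{\varrho_i\eta^2},\qquad n_{\rm score}=K\log L\,\min_{i=1,2}\frac{\theta_i\alpha_i}{J(\varrho_i)}.$$

**Theorem 5.** *Assume (A1)–(A3) and the block model above, and let $n^*=\min(n_{\rm marg},n_{\rm score})$. All tests are powerless if $n\le(1-\epsilon)n^*$, and some test has full power if $n\ge(1+\epsilon)n^*$. The same holds for marginal tests with $n_{\rm marg}$ in place of $n^*$.*

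For $\theta=1$ the SNPs are independent, and
$$n_{\rm marg}/n^*=\max\{1,\ \Gamma r^*(\alpha)/\alpha\}.$$
Since $r^*(\alpha)/\alpha$ increases to 1 as $\alpha\to1$, the factor $\Gamma$ in Theorem 3 cannot be reduced. In model (1), every marginal test, including HC, is suboptimal once $\alpha$ exceeds the value $\alpha_c$ in the table.

| $h^2$ | 0.1 | 0.3 | 0.5 | 0.8 | 0.95 |
|---|---|---|---|---|---|
| $\Gamma$ | 1.05 | 1.19 | 1.39 | 2.01 | 3.15 |
| $\alpha_c$ | 0.999 | 0.993 | 0.974 | 0.887 | 0.732 |

## 6. Discussion

Theorem 1 reduces detection in a genetic study to the Gaussian mean problem for the same architecture. Theorems 3 and 4 show that the trait model caps the advantage of joint analysis, and that the advantage arises only through prediction. For a single gene, whose heritability is small, it is negligible. For a highly heritable trait it can be substantial.

Several questions remain. The proofs use Gaussian genotypes and do not cover binomial ones or rare variants. They also exclude traits with no marginal signal and traits that depend on several genetic scores. The optimal tests use the architecture and the population LD, and we have not studied adaptation to either. Nor do we claim that they can be computed quickly. Bandeira et al. (2022) give evidence of a computational barrier in sparse regression.

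## Supplement: lemmas and proofs

Constants $c,C$ do not depend on $L$. We write $\|\cdot\|$ for the $L^2(P_0)$ norm for one individual and $\|\cdot\|_F$ for the Frobenius norm. Let $\Psi(x)=x\log x-x+1$. The orthogonality relation
$$E_0\,H_i(\langle u,G\rangle)H_j(\langle u',G\rangle)=1_{\{i=j\}}\langle u,u'\rangle^j$$
for unit vectors $u,u'$ is used throughout.

### S.1. The trait model

**Lemma 1.** *(a) $J$ is convex, and $q\eta^2/2\le J(q)\le(1+C\eta\sqrt q)\,q\eta^2/2$.*

*(b) Let $\nu$ be a law on the unit sphere with mean $m$ and covariance $V$, and let $f=\int\Lambda(\langle u,G\rangle,Y)\,d\nu(u)$. Then $\|f-1\|\le C\eta$ and*
$$|E_0\Psi(f)-J(|m|^2)|\le C\eta^2\|V\|_F^{1/8}.$$

*Proof.* (a) With $q=e^{-2t}$, the function $\Lambda_{\sqrt q}(\cdot,y)$ follows the Ornstein–Uhlenbeck flow. Let $\mathcal I_t$ be its relative Fisher information, averaged over $y$. Then $dJ/dt=-\mathcal I_t$, and $e^{2t}\mathcal I_t$ is nonincreasing (Bakry, Gentil and Ledoux, 2014, Chapter 5). So $J'(q)=e^{2t}\mathcal I_t/2$ is nondecreasing in $q$.

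A law with mean $a$ has relative entropy at least $a^2/2$ with respect to $N(0,1)$. This gives the lower bound.

For the upper bound, write $\Lambda_{\sqrt q}-1=x=a+R$ with $a=\sqrt q\,\psi(y)g$. By (A1), $\|R\|^2\le Cq^2\eta^4$ and $E_0|a|^3\le Cq^{3/2}\eta^3$. Now use $E_0x^2=q\eta^2+\|R\|^2$ and
$$\Psi(1+x)\le x^2/2+\min(x^2,|x|^3)\le x^2/2+8|a|^3+4R^2.$$

(b) By convexity, $\|f-1\|\le\|\Lambda-1\|\le C\eta$. Put $f_0=\Lambda_{|m|}(\langle m,G\rangle/|m|,Y)$, with $f_0=1$ if $m=0$. Then $E_0\Psi(f_0)=J(|m|^2)$ and $\|f_0-1\|\le C\eta$. For independent $u,u'\sim\nu$,
$$\|f-f_0\|^2=\sum_{j\ge1}c_j\big\{E\langle u,u'\rangle^j-2E\langle u,m\rangle^j+|m|^{2j}\big\}.$$
Both inner products have mean $|m|^2$ and variance at most $3\|V\|_F$. Since $x^j$ is $j$-Lipschitz on $[-1,1]$, we get $\|f-f_0\|^2\le C\eta^2\|V\|_F^{1/2}$.

For $a\ge0$ we have $|\int_1^a\log^2x\,dx|\le C|a-1|^3$. By Cauchy–Schwarz,
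$$|\Psi(a)-\Psi(b)|\le C|a-b|^{1/2}(|a-1|+|b-1|)^{3/2}.$$
Hölder's inequality then gives $E_0|\Psi(f)-\Psi(f_0)|\le C\|f-f_0\|^{1/2}\eta^{3/2}$. ∎

### S.2. Proof of Theorem 2

We show that the log-likelihood ratio approximately solves a Hamilton–Jacobi equation, and apply a maximum principle on a grid. The Hamilton–Jacobi approach to inference is due to Mourrat (2021). Shrinking the posterior covariance with a small extra observation follows Montanari (2008) and Eldan (2020).

*Step 1: increments.* Let $\mathcal L(k,s)$ be the likelihood ratio of the first $k$ individuals together with $\Xi$ up to time $s$. Let $m(k,s)$ and $V(k,s)$ be the posterior mean and covariance of $v$, and put $q=|m|^2$. For fixed $k$, the process $\widetilde W_s=\Xi_s-\int_0^sm$ is a Brownian motion, and Itô's formula gives
$$dm=V\,d\widetilde W,\qquad d\log\mathcal L=\langle m,d\widetilde W\rangle+\tfrac12q\,ds.$$
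Since $|m|\le1$, it follows that $\int_0^\infty E\|V\|_F^2\,ds\le1$ and
$$\sup_{s\le C\lambda}\Big|\log\frac{\mathcal L(k,s)}{\mathcal L(k,0)}-\frac12\int_0^sq(k,s')\,ds'\Big|=O_P(\sqrt\lambda). \tag{2}$$

Let $\omega$ be independent and uniform on $[0,\sqrt\lambda]$. Then $E\|V(k,s+\omega)\|_F^2\le\lambda^{-1/2}$ for every $k$ and $s$.

Let $m$ and $\tilde m$ be the posterior means at $(k,s+\omega)$ and $(k',s'+\omega)$, where $k\le k'$ and $s\le s'$. We have $|\tilde m|^2-|m|^2\ge2\langle m,\tilde m-m\rangle$, and
$$E\langle m,\tilde m-m\rangle^2\le E\langle m,v-m\rangle^2\le E\|V(k,s+\omega)\|_F.$$
So $q$ is nearly monotone:
$$E\big(q(k,s+\omega)-q(k',s'+\omega)\big)_+\le2\lambda^{-1/8}. \tag{3}$$

The ratio $\mathcal L(k+1,s)/\mathcal L(k,s)$ is the function $f$ of Lemma 1(b), with $\nu$ the current posterior, evaluated at individual $k+1$. That individual has conditional density $f$. Hence $\log f$ has conditional mean $E_0\Psi(f)$ and conditional second moment $E_0f\log^2f\le\|f-1\|^2\le C\eta^2$. Summing over individuals gives, for $k\le k'\le n$,
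$$\log\frac{\mathcal L(k',s+\omega)}{\mathcal L(k,s+\omega)}=\sum_{i=k}^{k'-1}J\big(q(i,s+\omega)\big)+o_P(\lambda). \tag{4}$$

Now rescale. Put $A(t,x)=\lambda^{-1}\log\mathcal L(\lfloor tn\rfloor,x\lambda+\omega)$, and let $\bar q(t,x)$ be the corresponding value of $q$. The function $\bar J=J/\eta^2$ is increasing, convex and $C_0/2$-Lipschitz. By (2)–(4), for fixed arguments in either order,
$$A(t,x')\ge A(t,x)+(x'-x)\,\bar q(t,x)/2-o_P(1), \tag{5}$$
$$A(t',x)\ge A(t,x)+(t'-t)\,\bar J(\bar q(t,x))-o_P(1). \tag{6}$$

*Step 2: maximum principle.* Fix an integer $S\ge C_0+4$ and $\delta\in(0,1)$ with $1/\delta$ an integer. On $[0,1]\times[0,S]$ put
$$b(t,x)=\max_{0\le p\le1}\{xp/2-(1-t)\bar J(p)-\delta p^2\}.$$
By strong concavity, the maximizer $p^*(t,x)$ is unique and $C/\delta$-Lipschitz. So $b$ has the $C/\delta$-Lipschitz gradient $(\bar J(p^*),p^*/2)$. Also $p^*(t,0)=0$ and $p^*(t,S)=1$.

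Restrict $t$ and $x$ to the grid of mesh $\Delta=\delta^2$, and put $M(t)=\max_x\{A(t,x)-b(t,x)\}$. The grid is finite, so (5) and (6) hold on it simultaneously. Let $x$ attain $M(t)$. Comparing it with $x\pm\Delta$ and using (5) gives
$$|\bar q(t,x)-p^*(t,x)|\le C\Delta/\delta+o_P(1).$$
At $x=0$ or $x=S$, the inequality for the missing neighbor holds because $0\le\bar q\le1$.

Applying (6) at this $x$ gives $M(t')\ge M(t)-C\Delta^2/\delta-o_P(1)$ for each grid neighbor $t'$ of $t$. This holds in both directions, so
$$|M(1)-M(0)|\le C\delta+o_P(1).$$

We have $|b(1,x)-x/2|\le\delta$. By (2), $M(1)$ is therefore within $\delta+o_P(1)$ of $\lambda^{-1}\log\mathcal L_n$. Similarly $|b(0,x)-B_n(x\lambda)/\lambda|\le\delta$. The barrier is $1/2$-Lipschitz and has slope exactly $1/2$ beyond $nF$. By (2), $M(0)$ is therefore within $C\delta+o_P(1)$ of $D(n)/\lambda$. Let $\delta\to0$. ∎

### S.3. Proofs of Proposition 1(i) and Theorem 4(ii)

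Under $P_0$ we have $Z\sim N(0,I_d)$. Under $P_v$ we have $Z=Uv+N^\perp$. Here $N^\perp$ is standard normal on $v^\perp$, and $U=\sum_kw_kg_k$ is independent of it, with a law that does not depend on $v$.

By Cauchy–Schwarz and (A1), $E\psi(Y)^2g^2\le\|\Lambda\|\,\|\psi^2g^2\|\le C\eta^2$. So $\sum\psi(Y_k)g_k$ and $\sum\psi(Y_k)^2$ both equal $\lambda+O_P(\sqrt\lambda)$, and
$$U=\sqrt\lambda+O_P(1). \tag{7}$$

*Proof of Proposition 1(i).* Put $a=\sqrt{s/\lambda}$ and
$$\widetilde Z=aZ+\sqrt{1-a^2}\,N', \tag{8}$$
where $N'$ is independent standard normal noise. Then $\widetilde Z$ is standard normal under $P_0$. Under $P_v$ it equals $\widetilde Uv+\widetilde N^\perp$, where $\widetilde U=\sqrt s+O_P(1)$ has a density bounded by $(2\pi\epsilon)^{-1/2}$. So for each $\delta>0$ there is $C_\delta$ such that, for large $L$, all $v$ and all Borel sets $A$,
$$P_v(\widetilde Z\in A)\le C_\delta\,P_v(\sqrt s\,v+N\in A)+\delta. \tag{9}$$
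This transfers full power.

Now suppose that all marginal tests are powerless. Let $\ell(z)$ be the likelihood ratio of $\mathcal G(s)$ as a function of the observation. The function $\chi(x)=\ell(xv+\widetilde N^\perp)$ is nonnegative and convex. Take an independent $\zeta\sim N(0,1)$. Then $\chi(\zeta)$ has mean one. Also $\chi(U)$ has the law of $\ell(Z)$, which is tight by hypothesis.

The point $\sqrt s$ lies between $\zeta$ and $U$, at a distance from each that tends to infinity. By convexity, the slope of $\chi$ is $o_P(1)$ within bounded distance of $\sqrt s$. Hence $\chi(\sqrt s+\zeta)-\chi(\widetilde U)\to0$.

The first of these variables has the law of $\ell$ under the alternative of $\mathcal G(s)$. The second is $\ell(\widetilde Z)$, whose law is within $o(1)$ of its null law in total variation. So $E_0(\ell-1)e^{-\ell}\to0$, which is equivalent to $E_0(\ell-1)(e^{-1}-e^{-\ell})\to0$. Thus $\ell\to1$ under the null, and $\mathcal G(s)$ is powerless. ∎

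*Proof of Theorem 4(ii).* Suppose that $P(|\langle\hat v,v\rangle|>2c)\ge2c$ along a subsequence. Let $Z'$ be the marginal statistic of the remaining $n_+-n$ individuals. By (7), the event $|\langle\hat v,Z'\rangle|>c\sqrt{\epsilon\lambda}$ eventually has probability at least $c$. Its null probability is at most $2e^{-c^2\epsilon\lambda/2}$. ∎

Every event satisfies $P(A)\le e^xP_0(A)+P(\log\mathcal L_{n_+}>x)$. We therefore also obtain:
$$\text{if }\log\mathcal L_{n_+}\le o_P(\lambda),\text{ then prediction is impossible with }n\text{ individuals.} \tag{10}$$

### S.4. Detection without prediction

**Lemma 2.** *Suppose that prediction is impossible with $n$ individuals, and let $s\ge(1+\epsilon)\lambda$. If $\mathcal G(s)$ is contiguous, then $\mathcal L_n=O_P(1)$. If $\mathcal G(s)$ is powerless, then $\mathcal L_n\to1$.*

*Proof.* For a direction $u$, write $\rho=\langle u,v\rangle$ and $R_u=dP_u/dP_0$. Fix $t\in(0,1)$ with $(1+t)^2\le1+\epsilon$. Put $\kappa=t/3$ and $\mu^2=(1-\kappa)\lambda$, and let
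$$e_u(z)=\exp\{\mu\langle u,z\rangle-\mu^2/2\},\qquad\ell(z)=\int e_u(z)\,d\pi(u).$$
Define $\widetilde Z$ by (8) with $a^2=1-\kappa$. Let $Z^\circ=(\mu+\zeta)v+\widetilde N^\perp$, with $\zeta$ as above. Given $v$, it is $N(\mu v,I_d)$.

*Step 1: overlaps in the Gaussian problem.* We have the identity
$$\tfrac12\{\ell(Z^\circ+t\mu v)+\ell(Z^\circ-t\mu v)\}=\int\cosh(t\mu^2\rho)\,e_u(Z^\circ)\,d\pi(u).$$
The vectors $Z^\circ\pm t\mu v$ follow the alternatives of $\mathcal G((1\pm t)^2\mu^2)$. These problems, like $\mathcal G(\mu^2)$, are obtained from $\mathcal G(s)$ by adding noise. Since $\ell$ has null mean one, contiguity gives
$$\int e^{t\mu^2|\rho|}e_u(Z^\circ)\,d\pi(u)=O_P(1). \tag{11}$$
In the powerless case, $\ell(Z^\circ\pm t\mu v)$ and $\ell(Z^\circ)$ all tend to 1. Subtracting $\ell(Z^\circ)$ from the identity shows that, for each $\delta>0$,
$$\int_{|\rho|>\delta/\lambda}e^{t\mu^2|\rho|}e_u(Z^\circ)\,d\pi(u)\to0. \tag{12}$$

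*Step 2: a conditional first moment.* Let $\Pi$ be the posterior of $v$ given the $n$ individuals. A draw from $\Pi$ is an estimator, so $\Pi(|\rho|>\rho_L)\to0$ for some sequence $\rho_L\to0$.

Fix $M$, and let $\mathcal W=\{u:|\langle u,\widetilde Z\rangle-\mu|\le M\}$. Let $\mathcal H$ be generated by $v$, all $(g_k,Y_k)$, $\widetilde Z$ and $\zeta$. We claim that, with probability tending to one, for all $u\in\mathcal W$ with $|\rho|\le\rho_L$,
$$E[R_u\mid\mathcal H]\le C_M\,e^{t\mu^2|\rho|}e_u(Z^\circ). \tag{13}$$

Put $u^\perp=(u-\rho v)/\sqrt{1-\rho^2}$ and $\xi_k=\langle u^\perp,G_k\rangle$. Given $v$ and all $(g_k,Y_k)$, the $\xi_k$ are i.i.d. standard normal. They depend on the rest of $\mathcal H$ only through $T=\langle u^\perp,\widetilde Z\rangle$. The variable $T$ is standard normal, and given $\xi$ it is normal with variance $\kappa$. By Bayes' formula, conditioning on $T$ multiplies the density of $\xi$ by at most $\kappa^{-1/2}e^{T^2/2}$. Hence
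$$E[R_u\mid\mathcal H]\le\kappa^{-1/2}e^{T^2/2}\prod_k\Lambda_\rho(g_k,Y_k).$$

For $|\rho|\le1/2$, Mehler's formula $\Lambda_\rho=\sum_j\rho^j\psi_jH_j$ gives
$$\log\Lambda_\rho\le\Lambda_\rho-1\le\rho\psi g+\rho^2\sum_{j\ge2}2^{2-j}|\psi_jH_j|.$$
The last series has mean at most $\|\Lambda\|\sum_{j\ge2}2^{2-j}\sqrt{c_j}\le C\eta^2$. So, uniformly over the $u$ considered,
$$\sum_k\log\Lambda_\rho(g_k,Y_k)\le\rho\lambda+|\rho|\,o_P(\lambda).$$

Write $x=\langle u,\widetilde Z\rangle$, and recall that $\widetilde U=\mu+O_P(1)$. Again uniformly,
$$T^2=\frac{(x-\rho\widetilde U)^2}{1-\rho^2}=x^2-2\rho\mu^2+|\rho|\,o_P(\lambda).$$
For every $u\in\mathcal W$ we also have
$$e^{x^2/2}\le e^{M^2/2}e_u(\widetilde Z)=e^{M^2/2}e_u(Z^\circ)\,e^{\mu\rho(\widetilde U-\mu-\zeta)}. \tag{14}$$
The terms involving $\rho$ add up to at most $\kappa\lambda\rho+|\rho|\,o_P(\lambda)$. Since $\kappa<t(1-\kappa)$, this proves (13).

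*Step 3: conclusion.* The set $\mathcal W$ is determined by the data and independent noise. So $E\,\Pi(\mathcal W^c)=P(|\widetilde U-\mu|>M)$, which is uniformly small for large $M$.

In the contiguous case, (11), (13) and the conditional Markov inequality show that $\mathcal L_n\,\Pi(\mathcal W\cap\{|\rho|\le\rho_L\})$ is tight for each $M$. Hence $\mathcal L_n$ is tight.

In the powerless case, use (12), (13) and $E\mathcal L_n^{-1}\le1$. They give $\Pi(|\rho|>\delta/\lambda)\to0$, so
$$\mathcal L_n=(1+o_P(1))\int_{|\rho|\le\delta/\lambda}R_u\,d\pi(u).$$
For $|\rho|\le\delta/\lambda$,
$$E_vR_u=E_0R_uR_v\le\Big(\sum_jc_j|\rho|^j\Big)^n\le e^{C\delta}. \tag{15}$$
As $\delta$ is arbitrary, $\limsup E\min(\mathcal L_n,3)\le1$. Therefore
$$\limsup E\big[\min(\mathcal L_n,3)+\mathcal L_n^{-1}-2\big]\le0.$$
The integrand is nonnegative, and it is bounded away from zero when $\mathcal L_n$ is bounded away from 1. Thus $\mathcal L_n\to1$. ∎

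*Proof of Proposition 1(ii).* Repeat the argument with $\mu=\sqrt\lambda$ and $\widetilde Z=Z$, and with $R_u$ and $\Pi$ computed from $Z$ alone.

If independent variables have densities at most $C_0$, any linear combination with unit coefficient vector has density at most $\sqrt2C_0$ (Rudelson and Vershynin, 2015, Theorem 1.2). By (A3), this applies to $U$ given the traits. So $R_u\le Ce^{\langle u,Z\rangle^2/2}$, and (14) gives (13) for all $u\in\mathcal W$. We may therefore take $\rho_L=1$.

It remains to check (15). Now $E_0R_uR_v=\sum_jd_j\rho^j$ with $d_j\ge0$. The value of this series at $|\rho|$ is one plus the $\chi^2$-divergence of $\sqrt{|\rho|}\,U+\sqrt{1-|\rho|}\,\zeta$ from $N(0,1)$. That variable can be formed from the pairs $(\sqrt{|\rho|}\,g_k+\sqrt{1-|\rho|}\,\zeta_k,\,Y_k)$, with independent standard normal $\zeta_k$. By data processing, the value is at most $(\sum_jc_j|\rho|^j)^n$. ∎

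### S.5. Proofs of Theorems 1, 3 and 4(i)

We use the reverse hypercontractive inequality of Borell (1982) in the following form. If standard normal vectors $N_1,N_2$ have correlation $a\in[0,1)$, and $A_1,A_2$ each have Gaussian measure at least $c$, then
$$P(N_1\in A_1,\ N_2\in A_2)\ge c^{2/(1-a)}.$$
A related reverse inequality is applied to Gaussian testing in arXiv:2612.47594.

**Lemma 3.** *Suppose that $\pi(A)\ge c$ and $P_v(\ell_s\le M)\ge c$ for all $v\in A$, where $c,M$ are constants. For fixed $a\in(0,1)$, the problem $\mathcal G(a^2s)$ with prior $\pi_A=\pi(\cdot\mid A)$ is contiguous.*

*Proof.* Let $Z_1$ be the observation in $\mathcal G(s)$, and let $Z_2=aZ_1+\sqrt{1-a^2}N'$. Suppose the claim fails. Along a subsequence there are then sets $A'$ of vanishing null probability such that $P_v(Z_2\in A')\ge c'$ for all $v$ in a set of $\pi_A$-measure at least $c'$. By Borell's inequality, $P(\ell_s\le M,\ Z_2\in A')$ is bounded away from zero. But it is at most $MP_0(Z_2\in A')\to0$. ∎

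Under the null, $\ell_s$ is a martingale, and it is the likelihood ratio of the whole path up to time $s$. Write $\ell_s^*=\sup_{s'\le s}\ell_{s'}$. Doob's inequality gives two facts:
$$\ell_s^*\to1\ \text{ if }\mathcal G(s)\text{ is powerless};\qquad P(\ell_s^*\ge M,\ \ell_s\le\sqrt M)\le M^{-1/2}. \tag{16}$$

*Proof of Theorem 1, the statements involving $n_+$.* Put $s=n_+\eta^2$, so that $\log\ell_s\le D(n_+)$.

Suppose $D(n_+)\to0$. The total variation distance in $\mathcal G(s)$ is $E(1-1/\ell_s)_+$, so $\mathcal G(s)$ is powerless. By Theorem 2 and (10), prediction is impossible with $n$ individuals. Lemma 2 shows that all tests are powerless.

Suppose next that $D(n_+)\not\to\infty$. Along a subsequence, $P(D(n_+)\le M)\ge2c$ for some constants $M$ and $c>0$. The set $A=\{v:P_v(D(n_+)\le M)\ge c\}$ then has $\pi(A)\ge c$. By Lemma 3, $\mathcal G((1+\epsilon/2)\lambda)$ is contiguous under $\pi_A$.

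By conditional independence given $v$ and Theorem 2, for each $\delta>0$,
$$c\int_AP_v(\log\mathcal L_{n_+}>\delta\lambda)\,d\pi(v)\le P\big(\log\mathcal L_{n_+}-D(n_+)>\delta\lambda-M\big)\to0.$$
The likelihood ratio for $\pi_A$ is at most $\mathcal L_{n_+}/c$, so (10) applies to $\pi_A$. By Lemma 2, the study with prior $\pi_A$ is contiguous. Since $\pi\ge c\,\pi_A$, no test has full power.

*The statements involving $n_-$.* Put $s_1=(1-\epsilon/2)\lambda$. Lemma 1(a), used at a small fixed $q$, gives $B_{n_-}(s_1)\ge c'\lambda$.

Take $s_1\le s\le nF$, and let $p$ attain $B_n(s)$. If $p\le c'/C_0$, then $B_n(s)\le c'\lambda/2$, while $B_{n_-}(s)\ge c'\lambda$. Otherwise $B_{n_-}(s)-B_n(s)\ge(n-n_-)J(p)\ge c\lambda$. In both cases the barriers differ by at least $c\lambda$. Hence
$$D(n_-)\le\max\{\log\ell^*_{s_1},\ D(n)-c\lambda\}. \tag{17}$$

If all tests are powerless, then $\ell^*_{s_1}\to1$ by Proposition 1(i) and (16). Also $D(n)=o_P(\lambda)$ by Theorem 2. So (17) gives $D(n_-)\to0$.

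Finally, suppose $D(n_-)\to\infty$. By (16), (17) and Theorem 2, there is $M_L\to\infty$ such that $P(\mathcal L_n\le M_L,\ \ell_{s_1}\le M_L)\to0$. By conditional independence and Cauchy–Schwarz,
$$\int\min\{P_v(\mathcal L_n\le M_L),\ P_v(\ell_{s_1}\le M_L)\}\,d\pi(v)\to0.$$
Form $\widetilde Z$ by (8) with $s=s_1$. Reject if either $\mathcal L_n$ or the likelihood ratio of $\mathcal G(s_1)$ evaluated at $\widetilde Z$ exceeds $M_L$. This test has level at most $2/M_L$, and its power tends to one by (9). ∎

*Proof of Theorem 3.* Choose $\delta>0$ with $(1+\delta)^3<1+\epsilon$. Put $n_1=\lceil(1+\delta)n\rceil$ and $s_2=2(1+\delta)n_1J(1)$. Since $B_{n_1}(s)\ge s/2-n_1J(1)$, formula (2) gives, uniformly for $s_2\le s\le n_1F$,
$$\log\ell_s-B_{n_1}(s)\le\log\ell_{s_2}-\delta n_1J(1)+O_P(\sqrt\lambda).$$
So $D(n_1)\le\log\ell^*_{s_2}$ with probability tending to one. Note that $s_2\le n'\eta^2/(1+\delta)$ for large $L$.

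If some test on $n$ individuals has full power, Theorem 1 gives $D(n_1)\to\infty$. Then $\ell_{s_2}\to\infty$ by (16), and Proposition 1(i) gives a marginal test with full power.

If marginal tests on $n'$ individuals are powerless, Proposition 1(i) and (16) give $D(n_1)\to0$. Theorem 1 completes the proof. ∎

*Proof of Theorem 4(i).* Put $s=(1+\epsilon/2)\lambda$. If marginal tests on $n_+$ individuals are powerless, so is $\mathcal G(s)$, and Lemma 2 applies.

If none of them has full power, then $\ell_s\not\to\infty$ by Proposition 1(i). As above, along a subsequence there is a set $A$ satisfying the hypothesis of Lemma 3. Prediction remains impossible under $\pi_A\le\pi/c$. By Lemmas 3 and 2, the study with prior $\pi_A$ is contiguous. So no test has full power. ∎

### S.6. Proof of Theorem 5

Write $x_j=\sqrt\varrho\,a_{b(j)}+\sqrt{1-\varrho}\,a'_j$, where $b(j)$ is the block of SNP $j$ and the vectors $a_b,a_j'$ are orthonormal. Consider $\mathcal G(s)$ with $s=K\tau^2$ and $\tau^2=2r\log L$. Let $z_{j1}$ and $z_{j2}$ be the coordinates of the observation along $a_{b(j)}$ and $x_j$. Put
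$$\tau_i=\sqrt{\varrho_i}\,\tau,\qquad t_i=\sqrt{2\theta_i\log L},\qquad r_i=\varrho_ir/\theta_i.$$

*Step 1: $\mathcal G(s)$ is powerless if $r_i<r^*(\alpha_i)$ for both $i$.* Drawing the causal SNPs with replacement changes the law by at most $K^2/L^\theta\to0$. By the triangle inequality, the distance to the null is then at most $K$ times the distance for one causal SNP. By convexity and symmetry we may take its sign to be positive. Its likelihood ratio is $L^{-1}\sum_je^{\tau z_{j2}-\tau^2/2}$.

Following Ingster's truncation method, keep term $j$ only if $z_{j1}\le t_1$ and $z_{j2}\le t_2$. The discarded mean is at most $\sum_ie^{-(t_i-\tau_i)^2/2}$. Different blocks are independent, so the variance of the remaining sum is at most
$$\sum_iL^{-\theta_i}E_0\big[e^{2\tau_iz_{ji}-\tau_i^2};\ z_{ji}\le t_i\big]\le\sum_iL^{-\theta_i}e^{\tau_i^2-(2\tau_i-t_i)_+^2/2}.$$
The distance for one SNP is thus at most $C\sum_iL^{-\theta_i\gamma(r_i)}$. Here $\gamma(r)=1/2-r$ for $r\le1/4$, and $\gamma(r)=(1-\sqrt r)^2$ for $1/4<r<1$. This bound is $o(1/K)$, because $\gamma(r_i)>1-\alpha_i$ and $K=L^{\theta_i(1-\alpha_i)}$.

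*Step 2: $\mathcal G(s)$ admits full power if $r_i>r^*(\alpha_i)$ for some $i$.* For $i=1$ this is the classical result for the independent block coordinates (Donoho and Jin, 2004; Arias-Castro, Candès and Plan, 2011).

In the remaining case we may decrease $r$ so that $r^*(\alpha)<r<1$ and $r_1<r^*(\alpha_1)$. The calculation of Step 1 then shows that the block coordinates have asymptotically their null law in total variation. Put $t=\min(2\tau,t_2)$ and $p(a)=P(|N(a,1)|>t)$, and consider
$$\sum_j\big[1\{|z_{j2}|>t\}-P_0(|z_{j2}|>t\mid z_{j1})\big].$$
Given $v$ and the block coordinates, the noncausal terms are independent and centered. Their total variance is at most $\sum_jP_0(|z_{j2}|>t\mid z_{j1})$, which is $O_P(Lp(0))$ under both hypotheses.

Gaussian tail estimates and $r>r^*(\alpha)$ give $Kp(\tau)\gg1+\sqrt{Lp(0)}$ and $p(\varrho\tau)=o(p(\tau))$. The causal terms therefore sum to $(1+o_P(1))Kp(\tau)$, and the statistic has full power.

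With Proposition 1, Steps 1 and 2 prove the claim about marginal tests.

*Step 3: full power for $n\ge(1+\epsilon)n_{\rm score}$.* Let $i$ attain the minimum in $n_{\rm score}$. Consider the normalized signed sums $u$ of $K$ vectors from distinct blocks, using the $a_b$ if $i=1$ and the $x_j$ if $i=2$. There are at most $\exp\{(\theta_i\alpha_i+o(1))K\log L\}$ of them.

Each product $\prod_k\Lambda_{\sqrt{\varrho_i}}(\langle u,G_k\rangle,Y_k)$ has null mean one. Under the alternative, one of the candidates has $\langle u,v\rangle=\sqrt{\varrho_i}$, and the logarithm of its product is $nJ(\varrho_i)+O_P(\sqrt\lambda)$. By a union bound, the maximum of the products has full power.

*Step 4: no power for $n\le(1-\epsilon)n^*$.* It suffices to take $n=\lfloor(1-\epsilon)n^*\rfloor$, so that $\lambda\asymp K\log L$.

Let each block contain a causal SNP independently with probability $KL^{-\theta}$. Our prior is this product prior conditioned on an event of probability at least $1/(L+1)$. So $\ell_s$ is at most $L+1$ times a product over blocks. Given $v$ and the pairs $(z_{j1},z_{j2})$ at the causal SNPs, this product has mean at most
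$$\prod_{j\text{ causal}}\Big(1+\sum_iL^{-\theta_i\alpha_i}e^{\tau_i|z_{ji}|-\tau_i^2/2}\Big).$$
At a causal SNP, $z_{ji}$ is normal with mean $\pm\tau_i$ and variance one. By Markov's inequality, for each $s=O(\lambda)$,
$$\log\ell_s\le\max_i\big(s\varrho_i/2-\theta_i\alpha_iK\log L\big)_++o_P(\lambda).$$
By (2), this holds uniformly in $s\le n_+F$. Moreover,
$$s\varrho_i/2-B_{n_+}(s)\le n_+J(\varrho_i)\le\theta_i\alpha_iK\log L.$$
Hence $D(n_+)=o_P(\lambda)$. By Theorem 2 and (10), prediction is impossible with $n$ individuals. By Step 1, $\mathcal G(n_+\eta^2)$ is powerless. Lemma 2 completes the proof. ∎

## References

*Adaptive minimax detection of heterogeneous Gaussian blocks.* Preprint, arXiv:2612.47594.

Arias-Castro, E., Candès, E. J. and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* **39** 2533–2556.

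Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116** 5451–5460.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180** 225–234.

Chen, H.-B. and Xia, J. (2023). Free energy of multi-layer generalized linear models. *Comm. Math. Phys.* **400**.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**.

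Gabrié, M. et al. (2018). Entropy and mutual information in models of deep neural networks. *NeurIPS*.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38** 1686–1732.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4** 1476–1526.

Luneau, C., Barbier, J. and Macris, N. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**.

Mourrat, J.-C. (2021). Hamilton–Jacobi equations for mean-field disordered systems. *Ann. H. Lebesgue* **4**.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* **65**.

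Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* 9594–9617.

Wu, Z., Sun, Y., He, S., Cho, J., Zhao, H. and Jin, J. (2014). Detection boundary and Higher Criticism approach for rare and weak genetic effects. *Ann. Appl. Stat.* **8** 824–851.

Zhang, H., Liu, M., Jin, J. and Wu, Z. (2023). Signal-noise ratio of genetic associations and statistical power of SNP-set tests. *Ann. Appl. Stat.* **17** 2410–2431.
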